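# Fictitious Play in Supermodular Games: Recall and Initial Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fictitious play with bounded and unbounded recall in finite $n$-player supermodular games with linearly ordered actions, a class that contains the $2\times2$ coordination games. In almost every such game with a weighted potential, and in all games close enough to it, players with unbounded recall end up repeating a strict equilibrium, whatever their initial beliefs and however they break ties. A long finite recall is no substitute: for an open set of parameters of a twelve-player network coordination game, every sufficiently long common recall fails from some initial history. When the initial beliefs and history are fixed in advance, no potential is needed. Coordination in almost every supermodular game on a given network, for all action sets, then holds if and only if every directed cycle contains a player with unbounded recall.

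JEL Classification Numbers: C72, D83.

Keywords: Fictitious Play, Bounded Recall, Supermodular Games, Potential Games.

## 1. Introduction

Suppose that $n$ players meet repeatedly in a finite game, and that each chooses a best reply to the frequencies of her opponents' past actions. A *fictitious play* (FP) player counts the whole past (Brown (1951)). A *bounded fictitious play* (BFP) player counts a fixed number of recent stages. Convergence of the frequencies does not mean that the players learn to coordinate. In an example of Fudenberg and Kreps (1993), the frequencies tend to a mixed equilibrium while the two players miss each other at every stage.

Sela and Herreiner (1997) showed that this is exceptional in $2\times2$ coordination games. Their Theorem B states that in almost every such game two FP players coordinate almost surely, independent of initial beliefs. Their Theorem A treats an FP player against a BFP player, and their Proposition 1 shows that two BFP players with equal recall can fail on an open set of games. The proofs use a feature of the $2\times2$ case: as long as the players fail, the action of one determines that of the other.

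We extend these results to supermodular games, with arbitrary tie-breaking. Our main result, Theorem B, keeps the independence of initial beliefs for any number of players and actions. In almost every supermodular game with a weighted potential, FP players coordinate from *all* initial beliefs and histories, and this survives every sufficiently small change in the payoffs. For instance, the theorem applies to players with generic thresholds who play $2\times2$ coordination games on any undirected network.

Theorem A concerns unequal recalls. It needs no potential, but its exceptional games may depend on the initial beliefs and history. Together with Proposition 1, it identifies the recall profiles that guarantee generic coordination. When everyone interacts with everyone, at most one player may have bounded recall. Proposition 2 shows that, with bounded recall, fixing the initial history in advance makes an essential difference.

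The closest earlier work on larger games concerns either beliefs or a modified process. Beliefs approach equilibrium, possibly a mixed one, in weighted potential games (Monderer and Shapley (1996)) and under complementarities with diminishing returns (Krishna (1992), Berger (2008)).[^1] Swenson, Murray and Kar (2018) obtain pure limits in almost every potential game, but in continuous time and from almost every initial condition. Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) treat supermodular games with persistent payoff shocks. Echenique and Edlin (2004) show that strict complementarities make mixed equilibria unstable. Instability alone still allows some initial beliefs to lead to a mixed equilibrium, and in continuous time this happens even in $2\times2$ games. Theorem B excludes such beliefs by using the discreteness of play.

[^1]: The latter results require a tie-breaking rule or nondegeneracy. Berger (2009) shows that a published proof for general games with strategic complementarities is flawed.

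## 2. Preliminaries

Player $i\in\{1,\dots,n\}$ has actions $0,\dots,m_i$, where $m_i\ge1$, and payoff function $u_i$. Let $M=\sum_i m_i$. Vectors are ordered coordinatewise. The *marginal payoffs* are
$$d_{ia}(z)=u_i(a,z_{-i})-u_i(a-1,z_{-i}),\qquad 1\le a\le m_i .$$
The game is *supermodular* if every $d_{ia}$ is nondecreasing in $z_{-i}$. Player $i$ has *diminishing returns* if $d_{ia}(z)$ is strictly decreasing in $a$, which is automatic with two actions. A function $P$ is a *weighted potential* if each $u_i$ is a positive multiple of $P$ plus a function of $z_{-i}$.

In a $2\times2$ coordination game, $d_{i1}=\alpha_i(z_{-i}-\theta_i)$ with $\alpha_i>0$. Such a game is therefore supermodular, with weighted potential $z_1z_2-\theta_1z_1-\theta_2z_2$.

A *network* is a directed graph on the players, without loops. We call $j$ a *neighbor* of $i$ if there is an arc from $j$ to $i$. A game is *on the network* if each player's payoff depends only on her own and her neighbors' actions. These games form a linear space, in which the supermodular ones form a convex cone with nonempty interior. "Almost every" refers to Lebesgue measure.

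For $c\in\mathbb R^M$, let $G^c$ be the game obtained from $G$ by adding $\sum_{a=1}^{z_i}c_{ia}$ to $u_i(z)$. This adds $c_{ia}$ to $d_{ia}$. It preserves the network, supermodularity, and the existence of a weighted potential. If every $c_{ia}$ equals $\lambda$, we write $G_\lambda$.

Player $i$ has *recall* $k_i\in\{1,2,\dots,\infty\}$. She is an FP player if $k_i=\infty$ and a BFP player otherwise. The *initial data* consist of an arbitrary history $x(1),\dots,x(t_0)$ with $t_0\ge0$, priors $\pi_{ij}$ on the actions of $j$, and weights $w_i\ge0$ with $w_i+t_0>0$. Write $[a]$ for the point mass at $a$. The belief of $i$ about $j$ at a stage $t>t_0$ is
$$b_{ij}(t)=\frac{w_i\pi_{ij}+\sum_{s<t}[x_j(s)]}{w_i+t-1}\quad(t\le k_i),\qquad b_{ij}(t)=\frac1{k_i}\sum_{s=t-k_i}^{t-1}[x_j(s)]\quad(t>k_i).$$
Sela and Herreiner take $t_0=0$ and $w_i=1$.

A *path* is a continuation of the initial history in which each $x_i(t)$ is a best reply to the product $b_i(t)$ of the beliefs $b_{ij}(t)$. The players *coordinate* if every path is eventually constant at a strict Nash equilibrium. The definition thus covers all tie-breaking rules.

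For a supermodular game put
$$D=\max_{i,a}\sum_{j\ne i}\max_z\big(d_{ia}(m_j,z_{-j})-d_{ia}(0,z_{-j})\big).$$
For two beliefs of player $i$ and $\eta\ge0$, write $b\le_\eta b'$ if $b_j(\{a,\dots,m_j\})\le b'_j(\{a,\dots,m_j\})+\eta$ for every neighbor $j$ and every $a$. We need a quantitative form of the usual monotonicity of best replies (Topkis (1979)).

**Lemma 1:** *(i) Consider two choice problems on the same ordered finite set. If every marginal payoff is strictly larger in the second, then every optimum of the second is at least every optimum of the first. Weak inequalities suffice if the first has a unique optimum.*

*(ii) Let $G$ be supermodular, $b\le_\eta b'$, and $\mu-\lambda>D\eta$. Then every best reply to $b'$ in $G_\mu$ is at least every best reply to $b$ in $G_\lambda$.*

**Proof:** (i) Suppose that $a$ is optimal in the first problem and $a'<a$ in the second. The sum of the marginal payoffs from $a'+1$ to $a$ is nonnegative in the first problem, and positive if $a$ is the only optimum. In the second problem it is nonpositive, a contradiction.

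(ii) For a nondecreasing function $f$ of a neighbor's action, summation by parts gives $E_{b_j}f-E_{b'_j}f\le\eta\,(f(m_j)-f(0))$. Changing one factor of the belief at a time gives $E_bd_{ia}\le E_{b'}d_{ia}+D\eta$. Now apply (i). ■

## 3. Results

We begin with an obstruction: a cycle of BFP players can fail robustly, whatever the lengths of their recalls.

**Proposition 1:** *Suppose that the network has a directed cycle of BFP players. Then, for suitable action sets and initial data, there is a nonempty open set of supermodular games on the network in which the unique path is periodic and nonconstant.*

**Proof:** Number the players of the cycle $1,\dots,\ell$, so that $i-1$ is a neighbor of $i$, modulo $\ell$. Put
$$Y=\sum_{i=1}^{\ell}(k_i+1),\qquad \varphi_i(\zeta)=\sum_{s=1}^{k_i}\zeta^{-s},\qquad \Phi=\prod_{i=1}^\ell\varphi_i ,$$
and let $\zeta$ range over the $Y$-th roots of unity. Since $\overline{\varphi_i(\zeta)}=\zeta^{k_i+1}\varphi_i(\zeta)$, the number $\Phi(\zeta)$ is real. Since $\ell\ge2$, the monomials $\zeta^{-s}$ in $\Phi$ have $2\le s\le Y-2$. Hence
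$$\sum_\zeta\Phi(\zeta)=0,\qquad\sum_\zeta\Phi(\zeta)(1-\operatorname{Re}\zeta)=0 .$$
As $\Phi(1)>0$, the first identity shows that $\Phi(\zeta)\ne0$ for some $\zeta\ne1$. The second then shows that $\Phi(\zeta)>0$ for some $\zeta\neq1$. Fix this $\zeta$.

Define $X_i(t)=\operatorname{Re}\big(\varphi_1(\zeta)\cdots\varphi_i(\zeta)\zeta^t\big)$ for $1\le i\le\ell$. Then, with indices modulo $\ell$,
$$X_i(t)=\gamma_i\cdot\frac1{k_i}\sum_{s=1}^{k_i}X_{i-1}(t-s),$$
where $\gamma_1=k_1/\Phi(\zeta)$ and $\gamma_i=k_i$ for $i>1$. These sequences are periodic. None is constant, because otherwise $X_\ell(t)=\Phi(\zeta)\operatorname{Re}\zeta^t$ would be constant.

Label the actions of player $i\le \ell$ by the values of $X_i$, in increasing order, and give her the payoff $-(z_i-\gamma_iz_{i-1})^2$. Give every other player two actions and the payoff $z_i$. The game is supermodular. After a sufficiently long initial history that follows the $X_i$, the unique best reply of $i\le\ell$ at stage $t$ is $X_i(t)$. Only finitely many strict inequalities are involved, so all nearby games have the same path. ■

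For fixed initial data, this turns out to be the only robust obstruction. On each directed cycle take the longest recall, and let $\kappa$ be the least of these numbers. Put $\kappa=\infty$ if there are no cycles, and $D/\infty=0$. On the complete network, $\kappa$ is the second shortest recall.

**Theorem A:** *Fix a network and the players' recalls.*

*(i) For every supermodular game $G$ on the network and every choice of initial data, there are $M$ closed intervals of length $D/\kappa$ such that, for $\lambda$ outside them, every path of $G_\lambda$ is eventually constant at a Nash equilibrium. In particular, if $\kappa=\infty$, at most $M$ values of $\lambda$ are exceptional.*

*(ii) The following are equivalent: (a) every directed cycle contains an FP player; (b) for all action sets and each choice of initial data, the players coordinate in almost every supermodular game on the network.*

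**Proof:** Let $\mu-\lambda>D/\kappa$. Let $x$ and $y$ be paths of $G_\lambda$ and $G_\mu$ from the given initial data, with beliefs $b$ and $b'$. We shall show[^2] that
$$\limsup_t x_i(t)\le\liminf_t y_i(t)\quad\text{for all }i.\tag{1}$$
Fix $\delta\in(0,1)$ with $3D\delta<\mu-\lambda$, and an integer $k\ge1$ that bounds all finite recalls. By Lemma 1 and induction, $x(t)\le y(t)$ for all $t$.

[^2]: We compare one path with gradually displaced copies of the other. This adapts the sliding method of Berestycki and Nirenberg (1991). Inequality (1) is an analogue of the limit set dichotomy of Hirsch (1985).

*Step 1. For each $h\ge0$, we have $x(s)\le y(s+h)$ for all large $s$.*

Assume this for $h$, and let $s$ be large. For an FP player, $b_i(s)\le_0b'_i(s)\le_\delta b'_i(s+h+1)$. For a BFP player with $k_i\ge\kappa$, we have $b_i(s)\le_0b_i'(s+h)\le_{1/\kappa}b_i'(s+h+1)$. In both cases Lemma 1 gives $x_i(s)\le y_i(s+h+1)$.

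There is no cycle among the remaining players, so we can treat each of them after all her neighbors. When the turn of $i$ comes, we know that $b_i(s)\le_0b'_i(s+h+1)$ for large $s$, and Lemma 1 applies again.

*Step 2. For each $K\ge1$ and all large $s$, we have $x(s)\le y(t)$ whenever $s\le t\le\lceil Ks\rceil$.*

This holds for $K=1$. It suffices to pass from $K$ to $(1+\delta)K$.

Let $s\le t\le(1+2\delta)Ks$ and $t'=\min(t,\lfloor Ks\rfloor)$. If $U$ is uniform on $(0,1]$, then $J=\lceil Us\rceil$ and $J'=\lceil Ut'\rceil$ are uniform on the first $s$ and the first $t'$ stages, and $J\le J'\le\lceil KJ\rceil$. By hypothesis, $x(J)\le y(J')$ with probability $1-O(1/s)$. Moreover, $(t-t')/t\le2\delta+1/s$, and FP beliefs differ from the empirical distributions by $O(1/s)$. For large $s$, every FP player therefore has $b_i(s)\le_{3\delta}b'_i(t)$. Thus
$$x_i(s)\le y_i(t)\quad\text{for FP players }i\text{ and }s\le t\le(1+2\delta)Ks.\tag{2}$$

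To include the BFP players, fix a large $s$. For $0\le h\le M+1$, let $z^h$ be the coordinatewise maximum of $x$ over the stages in $[s-hk,s]$. These profiles are nondecreasing in $h$, so $z^h=z^{h+1}=:z$ for some $h\le M$.

We claim that $y(t)\ge z$ for $s\le t\le\lceil(1+\delta)Ks\rceil$. For $t<s+k$ this follows from Step 1. For larger $t$ we use induction. The FP coordinates are covered by (2), since $t\le(1+2\delta)K(s-Mk)$. For a BFP player $i$, choose $s_i\in[s-hk,s]$ with $x_i(s_i)=z_i$. Because $z^{h+1}=z$, the belief $b_i(s_i)$ is supported on profiles at most $z_{-i}$. By induction, $b'_i(t)$ is supported on profiles at least $z_{-i}$. Lemma 1 gives $y_i(t)\ge z_i$. As $z\ge x(s)$, the step is proved.

*Step 3. Proof of (1).*

Fix a large $s$, and now let $z^h$ be the maximum of $x$ over the stages in $[\delta^hs,s]$. Again $z^h=z^{h+1}=:z$ for some $h\le M$. Step 2 with $K=\delta^{-M-1}$ gives $y(t)\ge z$ for $s\le t\le s/\delta$.

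For each $i$ choose $s_i\in[\delta^hs,s]$ with $x_i(s_i)=z_i$. Since $x\le z$ on $[\delta s_i,s_i]$, the belief $b_{ij}(s_i)$ gives probability at most $2\delta$ to actions above $z_j$. If $t>s/\delta$ and $y\ge z$ on $[s,t-1]$, then $b'_{ij}(t)$ gives probability at most $2\delta$ to actions below $z_j$. Hence $b_i(s_i)\le_{2\delta}b'_i(t)$, and $y_i(t)\ge z_i$. By induction, $y(t)\ge z\ge x(s)$ for all $t\ge s$. This proves (1).

*Step 4. Conclusion.*

Let $E_{ia}$ be the set of $\lambda$ for which some path of $G_\lambda$ has $\liminf x_i<a\le\limsup x_i$. By (1), each of these $M$ sets has diameter at most $D/\kappa$. Outside their union every path is eventually constant. The beliefs then converge to the final profile, which is therefore an equilibrium. This proves (i).

Under (a) we have $\kappa=\infty$. Also, $G_\lambda$ has a non-strict pure equilibrium for only finitely many $\lambda$. So the set of games without coordination meets each line $\{G_\lambda\}$ in a finite set. It is the projection of a Borel set of pairs (game, path), hence Lebesgue measurable, and Fubini's theorem gives (b). The converse is Proposition 1. ■

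The length $D/\kappa$ cannot be reduced. Take two players with two actions, recall $k$, and marginal payoffs $z_2-1/k$ and $z_1-1$, so that $D=1$. Start from $k$ plays of $(1,0)$. For every $\lambda\in(0,1/k)$, play in $G_\lambda$ alternates between one stage of $(0,1)$ and $k$ stages of $(1,0)$. This is the cycle found by Sela and Herreiner.

By Theorem A(i), failure from a *given* history is rare when recall is long. One might expect that in most games a long recall prevents failure from *every* history. This is false, even if all interactions are $2\times2$ pure coordination games.

Let $W$ be the adjacency matrix of the undirected graph formed by the three chains
$$1-3-4-2,\qquad1-5-6-7-8-2,\qquad1-9-10-11-12-2 .$$
In the game $G(\theta)$ each player chooses $0$ or $1$. Player $i$ earns $\theta_i$ for each neighbor with whom she agrees on $0$, and $\deg(i)-\theta_i$ for each neighbor with whom she agrees on $1$. Her marginal payoff is $\deg(i)\,((Wz)_i-\theta_i)$. The game is supermodular, with weighted potential $\frac12z\cdot Wz-\theta\cdot z$.

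**Proposition 2:** *There is a nonempty open set of vectors $\theta$, with $0<\theta_i<\deg(i)$, such that for each $\theta$ in it and every sufficiently large $k$, players with common recall $k$ have a nonconstant periodic path in $G(\theta)$ from some initial history. If all $\theta_i$ are irrational, the path involves no ties.*

**Proof:** First, $\det W=\pm1$. It suffices to show that $W\chi=0$ implies $\chi=0$ for $\chi\in(\mathbb R/\mathbb Z)^{12}$. The equations along the chains give $\chi_4=\chi_6=\chi_{10}=-\chi_1$ and $\chi_8=\chi_{12}=\chi_1$. The equation at vertex $2$ then gives $\chi_1=0$. The other six coordinates vanish by the symmetry that exchanges $1$ and $2$.

Identify each maximal independent set $I$ of the graph with its indicator vector. We claim that the vectors $(I,1)$ generate $\mathbb Z^{13}$. Equivalently, if $\chi\in(\mathbb R/\mathbb Z)^{12}$ has the same sum over every $I$, then $\chi=0$.

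- The unions of $\{3,9,12\}$ or $\{4,9,12\}$ with one of $\{5,7\},\{5,8\},\{6,8\}$ give $\chi_3=\chi_4$, $\chi_5=\chi_6$ and $\chi_7=\chi_8$.
- The sets $\{1,2,6,10\}$ and $\{1,2,7,10\}$ give $\chi_6=\chi_7$.
- The sets $\{1,4,7,11\}$ and $\{1,4,6,8,11\}$ give $\chi_7=\chi_6+\chi_8$.

Thus $\chi_5,\dots,\chi_8$ vanish, and by symmetry so do $\chi_9,\dots,\chi_{12}$. The same sets and their mirror images now give $\chi_3=\chi_4=\chi_1+\chi_4=\chi_2+\chi_3=\chi_1+\chi_2$. Hence $\chi=0$.

In particular, the convex hull of the sets $I$ has nonempty interior. Let $\theta=Wp$ with $p$ in this interior, and write $p=\sum\alpha_II$ as a convex combination with all $\alpha_I>0$. Rounding coordinatewise, put $X=W^{-1}\lceil k\theta\rceil\in\mathbb Z^{12}$. The integer vector
$$(X,k+1)-\sum_I\lfloor k\alpha_I\rfloor(I,1)$$
is bounded as $k\to\infty$, so it is a combination of the $(I,1)$ with bounded integer coefficients. For large $k$ there are therefore positive integers $n_I$ with $\sum n_I=k+1$ and $\sum n_II=X$.

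Take a sequence of profiles of period $k+1$ that uses each $I$ exactly $n_I$ times per period. Let its first $k$ terms be the initial history. When $I$ is due, the preceding $k$ profiles sum to $X-I$. So the expected marginal payoff of $i$ has the sign of
$$\lceil k\theta_i\rceil-k\theta_i-(WI)_i .$$
If $i\notin I$, then $(WI)_i\ge1$ and this is negative. If $i\in I$, then $(WI)_i=0$ and it is nonnegative, and positive for irrational $\theta_i$. The sequence is therefore a path. ■

Unbounded recall behaves differently. The next theorem implies that, for almost every $\theta$, FP players coordinate in $G(\theta)$ from every history and all priors.

**Theorem B:** *(i) Let $G$ be a supermodular game with a weighted potential, with any number of players and actions. For almost every $c\in\mathbb R^M$, the game $G^c$ has a neighborhood, in the space of all games with these action sets, throughout which FP players coordinate from all initial data.*

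*(ii) In almost every two-player supermodular game in which player 1 has diminishing returns, an FP player 1 and a BFP player 2 coordinate, for every finite recall of player 2 and all initial data.*

By Fubini's theorem, the conclusion of (i) holds for almost every supermodular potential $P$ and all weights.

The proof reduces play near a mixed equilibrium to the recursion in the next lemma. Given integers $r_i\ge0$ with sum $r$, let
$$Q=\{q\in\mathbb R^r:\ 1\ge q_{i1}\ge\dots\ge q_{ir_i}\ge0\ \text{ for all }i\}.$$
Its vertices are its points with coordinates in $\{0,1\}$. Call $q$ *nonresonant* if $1$ and the coordinates of $q$ are linearly independent over the rationals. By Kronecker's theorem, the positive multiples of such a $q$ are dense in $\mathbb R^r/\mathbb Z^r$.

**Lemma 2:** *Let $r\ge1$, let $q$ be nonresonant, and let $H$ be a nonsingular $r\times r$ matrix with nonnegative entries. Suppose that for all $t\ge0$,*
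$$\xi(t+1)=\xi(t)+e(t)-q,$$
*where $e(t)$ is a vertex of $Q$ that maximizes $e\cdot H\xi(t)$. Then $\xi$ is unbounded.*

**Proof:**[^3] Suppose that the closure $\Omega$ of $\{\xi(t)\}$ is compact. Since $\xi(t)\equiv\xi(0)-tq$ modulo $\mathbb Z^r$, the set $\Omega$ projects onto the whole torus. It therefore has positive measure. By Fubini's theorem, it contains two points that differ by $2\delta\mathbf 1$ for some $\delta>0$, where $\mathbf 1=(1,\dots,1)$. Hence $\xi(t)-\xi(s)\ge\delta\mathbf 1$ for some $s\ne t$.

No row of $H$ vanishes, so $H\xi(t)$ exceeds $H\xi(s)$ in every coordinate. Lemma 1(i), applied to each factor of $Q$, gives $e(t)\ge e(s)$. Thus $\xi(t+1)-\xi(s+1)\ge\delta\mathbf 1$, and by induction $\xi(t+h)-\xi(s+h)\ge\delta\mathbf 1$ for all $h\ge0$. Summing over multiples $h$ of $|t-s|$ shows that $\xi$ is unbounded, a contradiction. ■

[^3]: That limit sets of monotone systems contain no strictly ordered pair is an idea from Hirsch (1985). Here Kronecker's theorem forces such a pair to exist.

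**Proof of Theorem B(i):** Rescaling $u_i$ and subtracting a function of $z_{-i}$ do not change best replies. We may therefore assume that all players in $G$ have the payoff $P$.

*Step 1. The choice of $c$.*[^4]

[^4]: Step 1 is the regularity argument of Harsanyi (1973), with nonresonance added. Step 2 follows Monderer and Shapley (1996) and Candogan, Ozdaglar and Parrilo (2013). The growth estimate in Step 4 is a discrete counterpart of one in Swenson, Murray and Kar (2018).

Fix supports $\{a_{i0}<\dots<a_{ir_i}\}$. Describe a mixed profile on them by $q_{i\ell}=\Pr(z_i\ge a_{i\ell})$, $1\le\ell\le r_i$. These vectors fill $Q$. Pure profiles are its vertices, and profiles with exactly these supports form its interior. Let $f(q)$ be the expectation of $P$. Up to a constant, the expected potential of $G^c$ is $f(q)+\gamma\cdot q$, where $\gamma_{i\ell}$ is the payoff that $c$ adds to $a_{i\ell}$ relative to $a_{i,\ell-1}$. Let $\gamma'$ list the payoffs that $c$ adds to the actions outside the supports, relative to $a_{i0}$. Then $(\gamma,\gamma')$ are linear coordinates on $\mathbb R^M$.

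An equilibrium with these supports solves $\nabla f(q)=-\gamma$. Suppose that $r\ge1$. By Sard's theorem, the critical values of $\nabla f$ form a null set. The resonant points lie in countably many hyperplanes, so their image under $\nabla f$ is also null. For $-\gamma$ outside these two sets there are at most countably many solutions, as there trivially are when $r=0$. For almost every $\gamma'$, no action outside a support ties with one inside it at any solution.

There are finitely many choices of supports. So for almost every $c$, every equilibrium of $G^c$ has the following properties.

- (a) Its support contains all best replies.
- (b) If it is not pure, then $q$ is nonresonant and the Hessian $H$ of $f$ at $q$ is nonsingular.

By (a), nearby equilibria have the same support. By (b), each equilibrium is then isolated, so there are finitely many. The matrix $H$ is symmetric. Its entries vanish within a player's block and are nonnegative elsewhere, by supermodularity.

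Fix such a $c$ and absorb it into $G$, $P$ and $f$. Suppose that the conclusion is false. Then there are games $G^\nu\to G$ with paths $x^\nu$, each from its own initial data, that do not end at a strict equilibrium. Below, $\nu$ is large, and "late" means after a stage that may depend on $\nu$.

*Step 2. The frequencies stay near one equilibrium of $G$.*

Let $\sigma(t)$ be the profile of empirical distributions of $x^\nu$ through stage $t$. The continuous function
$$\Gamma(\sigma)=\sum_i\big(\max_aP(a,\sigma_{-i})-P(\sigma)\big)\ge0$$
vanishes exactly at the equilibria of $G$. The beliefs differ from $\sigma(t)$ by $o(1)$, and $|\sigma(t+1)-\sigma(t)|\le \sqrt{2n}/(t+1)$. A first-order expansion gives numbers $\varepsilon_\nu\to0$ such that, for late $t$,
$$P(\sigma(t+1))-P(\sigma(t))\ge\frac{\Gamma(\sigma(t))-\varepsilon_\nu}{t+1}.\tag{3}$$

Fix $\eta>0$ so small that the closed $\eta$-balls around the equilibria are disjoint. Outside the $\eta/2$-balls, (3) shows that $P$ gains at least a fixed multiple of the distance traveled. Thus any late passage from an $\eta/2$-ball to the outside of the concentric $\eta$-ball contains a stretch on which $P$ gains at least $\Delta$, where $\Delta>0$ depends only on $G$ and $\eta$.

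Choose $\tau>0$ such that $4\tau$ is smaller than $\Delta$ and than every gap between distinct equilibrium values of $P$. Choose $\rho<\eta/2$ such that, on each $\rho$-ball, $P$ is within $\tau$ of its value at the center. For large $\nu$, at each late stage outside the $\rho$-balls, $P$ gains at least a positive constant times $1/(t+1)$. Hence some $\rho$-ball is visited infinitely often. Among such balls choose one with the highest central value $v$.

At late stages $P\le v+\tau$, since otherwise $P$ would keep increasing and that ball would not be visited again. After a late visit to that ball, $P\ge v-2\tau$ forever, because the steps of $P$ tend to zero and $P$ increases while it lies in $[v-2\tau,v-\tau)$. As $3\tau<\Delta$, there is no late passage. So $\sigma(t)$ eventually stays in one $\eta$-ball.

Since $\eta$ can be arbitrarily small, there are a subsequence and an equilibrium $p$ of $G$ with
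$$\limsup_{t\to\infty}|\sigma(t)-p|\to0\quad\text{as }\nu\to\infty.\tag{4}$$

*Step 3. Linearization.*

By (a) and (4), the path $x^\nu$ uses only actions in the support of $p$ from some stage $t_1$ on. If $p$ were pure, it would be strict in $G^\nu$, contrary to the choice of $x^\nu$. So $r\ge1$. Let $q$ and $H$ correspond to $p$, and let $e(t)$ be the vertex of $Q$ that represents $x^\nu(t)$.

The expected gains in $G^\nu$ from playing $a_{i\ell}$ rather than $a_{i,\ell-1}$ form a polynomial map on $Q$, whose coefficients tend to those of $\nabla f$. By the implicit function theorem, this map has a zero $q^\nu\to q$, with Jacobian $H^\nu\to H$. Let $p^\nu$ be the corresponding mixed profile.

Let $g_{i\ell}(t)$ be the same gain under the belief $b_i(t)$, multiplied by $w_i+t-1$. Then $e(t)$ maximizes $e\cdot g(t)$ on $Q$. Put $\xi^0(t)=\sum_{t_1\le s<t}(e(s)-q^\nu)$. Up to a vector independent of $t$,
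$$(w_i+t-1)(b_{ij}(t)-p^\nu_j)\quad\text{equals}\quad\sum_{t_1\le s<t}\big([x^\nu_j(s)]-p_j^\nu\big),$$
and the tail sums of the latter vector are the coordinates $\xi^0_{j\ell}(t)$. Taylor's formula at $p^\nu$ therefore gives a constant vector $\beta^\nu$ such that
$$|g(t)-H^\nu\xi^0(t)-\beta^\nu|\le C|\xi^0(t)|^2/t+o(1)\qquad(t\to\infty),$$
with $C$ independent of $\nu$.

We absorb the initial data by setting $\xi(t)=\xi^0(t)+(H^\nu)^{-1}\beta^\nu$. By (4), after enlarging the numbers $\varepsilon_\nu\to0$, we have for late $t$
$$\xi(t+1)=\xi(t)+e(t)-q^\nu,\qquad|\xi(t)|\le\varepsilon_\nu t,\qquad|g(t)-H\xi(t)|\le\varepsilon_\nu(1+|\xi(t)|).\tag{5}$$

*Step 4. At late stages, $\xi$ has a bound independent of $\nu$.*

Let $V(t)=\frac12\xi(t)\cdot H\xi(t)$ and $B=\|H\|/2$, so that $|V|\le B|\xi|^2$. The set $Q$ contains a ball of a fixed radius $\rho_0$ around $q^\nu$. Hence $(e(t)-q^\nu)\cdot g(t)\ge\rho_0|g(t)|$. By the symmetry of $H$,
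$$V(t+1)-V(t)\ge(e(t)-q^\nu)\cdot H\xi(t)-Br .$$
Using (5) and the nonsingularity of $H$, we obtain $\alpha,R>0$, independent of $\nu$, such that for late $t$,
$$V(t+1)-V(t)\ge\alpha|\xi(t)|\quad\text{whenever }|\xi(t)|\ge R.\tag{6}$$

Suppose that $V>BR^2$ at a late stage. By (6) this persists, and $V$ gains at least $\alpha\sqrt{V/B}$ at every later stage. Then $\sqrt V$ gains at least a positive constant independent of $\nu$ at each stage. For large $\nu$ this contradicts $|\xi(t)|\le\varepsilon_\nu t$. So $V\le BR^2$ at all late stages.

By (6), every run of late stages with $|\xi|\ge R$ is therefore finite. The steps of $\xi$ have length at most $\sqrt r$, so each maximal run after the first starts with $|\xi|\le R+\sqrt r$ and $V\ge-B(R+\sqrt r)^2$. Since $V$ gains at least $\alpha R$ per stage, the lengths of these runs have a bound independent of $\nu$. This proves the step.

Finally, choose for each $\nu$ a stage $T_\nu$ after which (5) and the bound of Step 4 hold. Along a diagonal subsequence, $\xi(T_\nu+h)$ and $e(T_\nu+h)$ converge for every $h\ge0$. By (5), the limit is a bounded solution of the recursion in Lemma 2. This is a contradiction. ■

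**Proof of Theorem B(ii):** Outside countably many hyperplanes of games, the following two conditions hold. Player 2 has a unique best reply to every belief with rational probabilities. For each $a$, no nonempty finite sum of values of $d_{1a}$, with repetitions allowed, is zero.

Let $k$ be the recall of player 2. By Lemma 1(i), her late actions are a nondecreasing function of the last $k$ actions of player 1. Put $g_a(t)=(w_1+t-1)E_{b_1(t)}d_{1a}$. Then
$$g_a(t+1)=g_a(t)+d_{1a}(x_2(t)).$$
By diminishing returns, the differences $g_a-g_{a+1}$ are positive and tend to infinity. Thus $g_a(t)>0$ forces $x_1(t)\ge a$, and $g_a(t)<0$ forces $x_1(t)<a$.

Suppose that $x_1$ is not eventually constant, and let $a=\limsup x_1\ge1$. Consider a late stage $t$ with $x_1(t)=a>x_1(t+1)$. Then $d_{1a}(x_2(t))<0$. In the $k$ stages before $t$, player 1 used only actions at least $a-1$, because either $a=1$ or $g_{a-1}(t)$ is large. If she stayed below $a$ throughout $[t+1,t+k+1]$, induction would give $x_2(s)\le x_2(t)$ and $g_a(s+1)<0$ for all $s\ge t+k+1$. She would never return to $a$. Hence $a$ recurs with bounded gaps. It follows that $g_a$ is bounded below, and that she eventually uses only $a-1$ and $a$.

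Choose two distinct late stages $s,t$ preceded by the same $k$ actions of player 1. Then $g_a(t)\ne g_a(s)$, say $g_a(t)>g_a(s)$. Induction on $h\ge0$ gives $x(t+h)\ge x(s+h)$ and
$$g_a(t+h)-g_a(s+h)\ge g_a(t)-g_a(s)>0.$$
So $g_a$ tends to $+\infty$ or to $-\infty$, and $x_1$ is eventually constant, a contradiction.

Thus $x_1$, and then $x_2$, is eventually constant. The final profile is an equilibrium. It is strict by the two conditions above and diminishing returns. ■

Both parts of Theorem B apply to $2\times2$ coordination games, and in neither can "almost every" be replaced by "every". Let both players receive $1$ if they agree and $0$ otherwise, with $t_0=0$ and $w_i=1$. Let player 1's prior give probability $2/3$ to action $0$, and player 2's prior give probability $2/3$ to action $1$. If player 1 is an FP player, and player 2 is either an FP player or has recall $1$, play alternates between $(0,1)$ and $(1,0)$ without any tie. In particular, Theorem A of Sela and Herreiner (1997), stated there for every $2\times2$ pure coordination game, also needs an exceptional set.

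We have not proved independence of the initial data for almost every supermodular game without a potential, nor for BFP players beyond Theorem B(ii). Lemma 2 does not need a potential. What is missing in general is a substitute for Steps 2 and 4 in the proof of Theorem B(i), which exclude oscillations of growing amplitude.
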